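# On the Blessing of Weak Supervision: When Is Pre-training Necessary for Weak-to-Strong Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) argue that weak-to-strong generalization (W2SG) in a spiked single-index model requires pre-training, because a randomly initialized model fails even on true labels. We study how far this lower bound extends to weak labels, and find that true labels lie exactly on a phase boundary. Take a small constant spike and a non-even link of information exponent $k\ge3$ that satisfies a standard sign condition. If the supervisor is more aligned with the spike than the ground truth is, the lower bound improves to $e^{\Omega(d)}$ samples, even with adaptive step sizes. If it is less aligned, the lower bound is false and $O(d)$ samples suffice. We determine the exponent with which the constant diverges at the boundary.

We then show that W2SG itself does not need pre-training. For every spike strength, we construct a nearly uninformative supervisor from which a randomly initialized student learns the ground truth almost perfectly, with $O(d)$ samples and no early stopping. On the same task, the same algorithm fails if it is given pre-training, and it also fails if it is given true labels instead.

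## 1 Introduction

A pre-trained model that is fine-tuned on the labels of a weaker model often outperforms it (Burns et al., 2024). Yao et al. (2026) attribute this to pre-training. They study a single-index model with inputs $\mathcal N(0,I_d+\lambda vv^\top)$ and represent pre-training by PCA. They show that a warm start keeps the student near the ground truth. They also show that a randomly initialized *ceiling model*, trained on $O(d)$ true labels, learns nothing (their Lemma 3.2). From this they conclude that pre-training is necessary.

The student, however, is trained on weak labels. The conclusion therefore depends on the following question.

> *If a randomly initialized model cannot learn from true labels, must it also fail on weak labels?*

The answer depends on the direction of the supervisor's error. Let $\rho$ and $\beta$ be the alignments of the ground truth and of the supervisor with the spike, and put

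$$\Delta=\lambda^2\rho^2(\rho^2-\beta^2).$$

Under the conditions of Theorems 1 and 2, we obtain the following phase diagram.

| Supervisor | Samples needed to learn it from random initialization |
|---|---|
| $\Delta>0$ | $\Theta(d\,\Delta^{-(k-2)})$, up to a factor $\log(1/\Delta)$ for even $k$ |
| $\Delta=0$, which includes true labels | $\Omega(d^{k-1}/\log^{k-2}d)$ |
| $\Delta<0$ | $\exp(\Omega(d\lvert\Delta\rvert))$ |

A warm start needs $O(d)$ samples in every row. Supervisors arbitrarily close to the ground truth occur on both sides of the boundary. An arbitrarily small labeling error therefore decides whether pre-training saves a dimension-free factor or an exponential one.

We next ask whether a randomly initialized student can surpass its supervisor. Theorem 3 gives instances, for every $\lambda>0$, in which its risk is arbitrarily small while the supervisor, the pre-trained student and the ceiling model all have constant risk. Theorem 4 gives W2SG from random initialization in instances that satisfy every assumption of Yao et al.

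## 2 Related Work

Ben Arous et al. (2021) showed that online SGD needs about $d^{k-1}$ samples for isotropic single-index models. For spiked inputs, Mousavi-Hosseini et al. (2023) found that spherical gradient flow can fail. The closest work is that of Jones-McCormick et al. (2025), from which the lower bound of Yao et al. is adapted. They prove failure with $o(d^2)$ samples, and an exponentially long trap when the spike equals the target. Our condition $a_0>0$ below is theirs. Their labels are true labels, and their moment conditions are imposed at unit variance. Our trap is created by the supervisor's error and occurs at intermediate alignments.

The information exponent is known to be fragile. Cornacchia et al. (2025) lower it by shifting the inputs, and Damian et al. (2023) weaken its effect by smoothing the loss. Nwemadji et al. (2026) observe that a mismatched pre-activation variance creates low-order Hermite coefficients in a LoRA student, and show that pre-training can slow fine-tuning. We use the same observation for both the student and the supervisor. The relative sign of the two mismatches produces our threshold. Panigrahi et al. (2025) show that intermediate teachers can accelerate distillation by exposing low-degree structure.

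W2SG without pre-training has been obtained from a larger student or from regularization (Medvedev et al., 2025; Moniri and Hassani, 2025; Oh et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026), and from a bottleneck in data or width (Zeinalpour and Najafi, 2026). Yao et al. distinguish their claim from results of this kind by pointing to tasks on which random initialization is trapped. Our examples are tasks of exactly that type. Awano and Suzuki (2026) analyze the complementary case of a student that already has latent knowledge.

## 3 Theoretical Insights

### 3.1 Problem Setting

We use the model and algorithm of Yao et al.

**Data Distribution.** Inputs are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=I_d+\lambda vv^\top$. The spike $v$, the ground truth $v_*$ and the weak supervisor $u$ are unit vectors. The quantities

$$\lambda>0,\qquad \rho=|v^\top v_*|,\qquad \beta=|v^\top u|,\qquad \gamma=u^\top v_*>0$$

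do not depend on $d$. Yao et al. impose their conditions on the link $f$ at the variance $\sigma^2=1+\lambda\rho^2$ of $v_*^\top x$. We therefore write $f(z)=F(z/\sigma)$.

**Learning Objectives.** The risk and the weak loss are

$$\mathcal L(w)=\tfrac12\mathbb E\big(f(w^\top x)-f(v_*^\top x)\big)^2,\qquad \mathcal L_{\rm w2s}(w)=\tfrac12\mathbb E\big(f(w^\top x)-f(u^\top x)\big)^2 .$$

W2SG means $\mathcal L(w)<\mathcal L(u)$.

**Optimization Algorithm.** With a fresh sample at each step, the student runs

$$w_{t+1}=\frac{w_t-\eta_tg_t}{\|w_t-\eta_tg_t\|},\qquad g_t=\big(f(w_t^\top x_t)-f(u^\top x_t)\big)f'(w_t^\top x_t)\,x_t$$

for $N=\lfloor\alpha d\rfloor$ steps. The ceiling model uses $v_*$ in place of $u$. *Random initialization* is uniform on the sphere. *Pre-training* takes the top eigenvector of the empirical covariance of $N$ separate inputs, oriented so that $w_0^\top v_*\ge0$.

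Let $Z\sim\mathcal N(0,1)$ and $H_j=\mathbb E[F(Z)\mathrm{He}_j(Z)]$.

**Assumption 1 (in force throughout).** The link $F$ is $C^3$, has bounded first three derivatives, and is not even. Its information exponent $k=\min\{j\ge1:H_j\ne0\}$ is at least $3$.

One more feature of the link matters:

$$a_0=\mathbb E[F'(Z)^2+F(Z)F''(Z)]=\tfrac12\mathbb E[(Z^2-1)F(Z)^2].$$

Near initialization, the label-free part of the loss pushes the student away from the spike if $a_0>0$, and toward it if $a_0<0$.

**Remark.** Both signs occur for every $k$. Let $\varphi$ be the Gaussian density and take $F=\chi^{(k)}/\varphi$ for a smooth bump $\chi\ge0$. Then $a_0<0$ if $\chi$ is supported in $(0,1)$, and $a_0>0$ if it is supported in $(1,2)$.

**Assumption 2.** For some $\kappa>0$ we have $\rho,\gamma\ge\kappa$ and $\kappa\le\beta\le1-\kappa$. Moreover $\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(F,\kappa)>0$ is a sufficiently small constant.

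Below, $c,C>0$ depend only on $F$, $\kappa$ and an upper bound $\bar\delta$ on $d\eta_t$.

### 3.2 The Failure of Random Initialization under Weak Supervision

**Theorem 1** (Proved in Appendix A.3). *Let Assumption 2 hold, let $a_0>0$, fix any $\bar\delta$, and let $d\ge C$. Initialize at random, and let each $\eta_t\in[0,\bar\delta/d]$ be an arbitrary function of the past.*

*(a) With probability at least $1-1/d$,*

$$|w_t^\top v_*|+|w_t^\top u|\le C\Big(|\Delta|+\frac{\log d}{d}\Big)^{1/2}\quad\text{for all } t\le c\,d\Big(|\Delta|+\frac{\log d}{d}\Big)^{-(k-2)}.$$

*(b) If $\Delta<0$, then with probability at least $1-Ce^{-cd|\Delta|}$,*

$$|w_t^\top v_*|+|w_t^\top u|\le C|\Delta|^{1/2}\quad\text{for all } t\le e^{cd|\Delta|}.$$

*In both cases $\mathcal L(w_t)>\mathcal L(u)$ at all these times.*

For $\Delta\le0$, this proves that a warm start is necessary for W2SG at linear sample size. It covers every stopping rule, including one that knows $v_*$.

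### 3.3 The Blessing of Weak Supervision

For $\Delta>0$, the bound in Theorem 1(a) is only linear in $d$. The next result shows that it is tight. Put $L=1$ if $k$ is odd and $L=\log(1/\Delta)$ if $k$ is even.

**Theorem 2** (Proved in Appendix A.4). *Let Assumption 2 hold, $\eta_t=\delta/d$ and $\varepsilon\in(0,1/2)$. In each of the following cases, $\|w_N-u\|\le\varepsilon$ with probability tending to one as $d\to\infty$.*

*(a) The initialization is random, $\Delta>0$, and*

$$\delta\le c\,\Delta^{(k-2)/2},\qquad \alpha\delta\ge C\big(L\,\Delta^{-(k-2)/2}+\log(1/\varepsilon)\big).$$

*(b) The initialization satisfies $w_0^\top u\ge\kappa/2$, and $\delta\le c$ and $\alpha\delta\ge C\log(1/\varepsilon)$. Here $\Delta$ is arbitrary.*

For fixed $\varepsilon$, part (a) gives $N=O(dL\Delta^{-(k-2)})$, which matches Theorem 1(a) up to the factor $L$. For $k=3$ and a fixed gap $\rho-\beta$, this is $O(d/\lambda^2)$. Yao et al. require a sample of that order for the PCA step alone.

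**Remark (the mechanism).** Let $h(s)=\mathbb EF'(\sqrt sZ)$. At initialization, the pull toward the supervisor is proportional to $h(s)h(s')$. Here $s$ and $s'$ are the pre-activation variances of the student and the supervisor, divided by $\sigma^2$.

True labels have $s'=1$, and $h(1)=0$, so they give no pull. A random student has $s<1$, while $s'<1$ exactly when $\Delta>0$. If both variances lie on the same side of $1$, every low-order Hermite term pulls the student forward. If they lie on opposite sides, the terms alternate in sign and sum to a rescaled Legendre polynomial. Its sign changes confine the student.

## 4 How Weak Supervision Enables W2SG

### 4.1 Weak Labels Succeed Where Pre-training and True Labels Fail

The following construction does not use Assumption 2 and allows any spike strength.

**Theorem 3** (Proved in Appendix A.5). *Let $a_0>0$ and $\bar\lambda<\infty$. There is $\rho_0>0$ with the following property. For every $\lambda\in(0,\bar\lambda]$ and all but finitely many $\rho\in(0,\rho_0]$, there are a sign $\varsigma$ and constants $\nu,\delta,\alpha_0>0$ such that the following holds. For any orthonormal $v,e\in\mathbb R^d$, set*

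$$v_*=\rho v+\sqrt{1-\rho^2}\,e,\qquad u=\sqrt{1-\nu^2}\,v+\varsigma\nu e .$$

*Then $\rho/2\le\gamma\le2\rho$. For $\eta_t=\delta/d$ and every fixed $\alpha\ge\alpha_0$, with probability tending to one:*

1. ***Random initialization, weak labels:*** $\|w_N-v_*\|\le2\rho$.
2. ***Pre-training, weak labels:*** $\max_{t\le N}|w_t^\top v_*|\le3\rho$.
3. ***Random initialization, true labels:*** $\max_{t\le N}|w_t^\top v_*|=o(1)$.

*The student in (1) has risk $O(\rho^2)$. The supervisor and all iterates in (2) and (3) have risk at least $\frac12\operatorname{Var}F(Z)-O(\rho)$.*

This supervisor relies almost entirely on a high-variance feature that is nearly irrelevant to the task. Pre-training places the student on that feature, where it copies the supervisor. A randomly initialized student is kept away from the feature because $a_0>0$. It can respond only to the supervisor's small remaining component, and it amplifies that component to nearly unit length. The input distribution does not depend on $e$, so this direction is learned from the weak labels.

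**Remark.** Here $\Delta<0$, but $\nu$ is chosen after $\lambda$ and is very small. The example thus also shows that the margin $\beta\le1-\kappa$ cannot be removed from Theorem 1. It does not conflict with the quadratic limit on W2SG of Medvedev et al. (2025), which assumes shrinkage-optimal predictors.

### 4.2 W2SG without Pre-training under the Original Assumptions

Yao et al. prove their positive result under further conditions (their Assumption 3.4). These ask for a detectable spike, good task alignment, an accurate supervisor and a small step size. Pre-training is not necessary under these conditions either.

**Theorem 4** (Proved in Appendix A.6). *Let Assumption 2 hold and let $a_0<0$. Suppose that $0<v^\top u<v^\top v_*$ and $\gamma\le1-\kappa$. Then there are $\tau,\varepsilon>0$, independent of $d$, such that for every sufficiently small $\delta$, the randomly initialized student with $\eta_t=\delta/d$ and $\alpha=\tau/\delta$ satisfies*

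$$\mathcal L(w_N)\le\mathcal L(u)-\varepsilon$$

*with probability tending to one. If $v=v_*$ and $\gamma=1-\kappa$ with $\kappa$ small enough in terms of $F$, then Assumptions 3.1 and 3.4 of Yao et al. hold as well.*

## 5 Conclusion

In the spiked single-index model, the ceiling model does not bound what a weakly supervised student can do. Its failure is the critical case between a linear phase and an exponential phase, and the supervisor's alignment with the spike selects the phase. For every link that satisfies Assumption 1 with $a_0\ne0$, there are instances of W2SG from random initialization with $O(d)$ samples.

## Limitations

Theorems 1, 2 and 4 need a small constant spike, and we do not compute $\lambda_0$. The lower bounds concern the algorithm of Yao et al. and assume $a_0>0$. We give no matching upper bound for $\Delta\le0$. Theorem 3 is a construction, and it requires the supervisor's small component to have the stated sign. The gain in Theorem 4 is independent of $d$ but may be small.

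## A Theoretical Appendix

Where Assumption 2 is not in force, constants depend on $F$, $\bar\delta$ and an upper bound on $\lambda$. For constant step sizes we take $\bar\delta=1$.

### A.1 The Population Landscape

Orient $v$ so that $v^\top u=\beta$, and put $\nu=\sqrt{1-\beta^2}$. Choose orthonormal $e_1=v,e_2,e_3$ whose span contains $v_*$, with $u=\beta e_1+\nu e_2$. For a unit vector $w$, write $m=w^\top v$ and $y=w^\top u$. The variables $X=w^\top x/\sigma$ and $Y=u^\top x/\sigma$ have variances and covariance

$$s=\frac{1+\lambda m^2}{\sigma^2},\qquad s'=\frac{1+\lambda\beta^2}{\sigma^2},\qquad p=\frac{y+\lambda\beta m}{\sigma^2}.$$

The stochastic gradient is $\psi x$, where $\psi=(F(X)-F(Y))F'(X)/\sigma$. Define

$$a=\sigma^{-2}\mathbb E\big[F'(X)^2+(F(X)-F(Y))F''(X)\big],\qquad b=\sigma^{-2}\mathbb E[F'(X)F'(Y)],\qquad G=\mathbb E\psi^2 .$$

Gaussian integration by parts gives

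$$-\nabla\mathcal L_{\rm w2s}(w)=b\Sigma u-a\Sigma w=bu-aw+\lambda Dv,\qquad D=b\beta-am. \tag{1}$$

The functions $a,b,G$ and the loss are bounded and Lipschitz in $(s,s',p,\sigma)$. To see this, write $X=\sqrt sZ_1$ and $Y=\sqrt{s'}Z_2$ with correlated standard Gaussians. Differentiating in $s$ or $s'$ applies $\partial_X$ or $\partial_Y$ to the integrand. Differentiating in the correlation applies $\partial_X\partial_Y$. No derivative beyond $F'''$ appears.

Let $J(y)=\sum_{j\ge k}H_j^2y^j/j!$. Evaluating at $(s,p)=(1,0)$ for the first estimate below, and at $\lambda=0$ for the others, we get

$$\sigma^2a=a_0+O(|s-1|+|p|),\quad b=J'(y)+O(\lambda),\quad \mathcal L(w)=J(1)-J(w^\top v_*)+O(\lambda). \tag{2}$$

At $w=u$ we have $a=b$ and $m=\beta$, so $D=0$. Also $G\le C\|w-u\|^2=2C(1-y)$. At $\lambda=y=0$ we have $G\ge\operatorname{Var}F(Z)\cdot\mathbb EF'(Z)^2$. Hence $G\ge G_0>0$ whenever $\lambda$ and $|y|$ are small.

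Define

$$h_j(s)=s^{-j/2}\,\mathbb E[F(\sqrt sZ)\mathrm{He}_j(Z)].$$

This is the $j$-th derivative at $0$ of the convolution of $F$ with $\mathcal N(0,s)$. It is real analytic in $s>0$, and the heat equation gives $h_j'=h_{j+2}/2$. Near $s=1$, therefore,

$$h_j(s)=\sum_{i\ge0}\frac{H_{j+2i}}{i!}\Big(\frac{s-1}{2}\Big)^i. \tag{3}$$

Expand $F'(X)$ and $F'(Y)$ in Hermite polynomials and bound the tail by Cauchy–Schwarz. For each fixed $n$,

$$\sigma^2b=\sum_{j=1}^{n}h_j(s)h_j(s')\frac{p^{j-1}}{(j-1)!}+O(|p|^n). \tag{4}$$

Let $K$ be the least odd $j$ with $H_j\neq0$. It exists because $F$ is not even, and $K=k$ for odd $k$. Put $\ell=|\Delta|^{1/2}\le\lambda$ and $b_0=H_k^2/(k-1)!$, and define

$$B(\xi)=\sum_{0\le2i\le k-1}\frac{(k-1)!\,(-1/4)^i\,\xi^{k-1-2i}}{i!^2\,(k-1-2i)!}=\frac1\pi\int_0^\pi(\xi+\sqrt{-1}\cos\phi)^{k-1}d\phi .$$

By Laplace's integral for the Legendre polynomial $P_{k-1}$,

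$$B(\xi)=(1+\xi^2)^{(k-1)/2}P_{k-1}\big(\xi/\sqrt{1+\xi^2}\big).$$

The polynomial $P_{k-1}$ has $k-1\ge2$ simple zeros, placed symmetrically in $(-1,1)$. So $B$ takes both signs on each open half-line.

**Lemma 1.** *Under Assumption 2:*

*(i) $|b|\le C(|p|+\ell)^{k-1}$.*

*(ii) If $\Delta<0$ and $|m|,|y|\le A\ell$, then $b=b_0\ell^{k-1}\big(B(y/\ell)+O_A(\lambda)\big)$.*

*(iii) There is a constant $y_0\in(0,\kappa^2/2]$ such that, if $\Delta>0$ and $0\le\beta m\le y\le y_0$, then*

$$b\ge c\,(\ell^{K-1}+\ell^{k-2}y+y^{k-1}).$$

*Proof.* Let

$$q=(s-1)(s'-1)=\sigma^{-4}\Delta\,(1-m^2/\rho^2),$$

so that $|q|\le C\ell^2$. By (3), for $1\le j\le k$,

$$|h_j(s)h_j(s')|\le C|q|^{\lceil(k-j)/2\rceil}.$$

For $j=k-2i\ge1$, more precisely,

$$h_j(s)h_j(s')=\frac{H_k^2(q/4)^i}{i!^2}(1+O(\lambda)).$$

We use (4) with $n=k$. Part (i) is immediate.

For (ii), we have $q=-\ell^2(1+O(\lambda))$ and $p=y+O(\lambda\ell)$. The terms with $k-j$ even give the stated expression. The other terms and the tail are $O(\ell^k)$.

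For (iii), we have $m\le\rho/2$. Hence $s,s'\in[1-\lambda,1)$, $q\ge c\ell^2$ and $y/2\le p\le2y$. By analyticity, each of $h_1,\dots,h_k$ either vanishes identically or has no zero in $[1-\lambda_0,1)$. So every term of the sum in (4) is nonnegative.

The term $j=k$ is at least $cy^{k-1}$, and it absorbs the tail if $y_0$ is small. By (3), the term $j=1$ is at least $c\ell^{K-1}$. For even $k$, the term $j=2$ is at least $c\ell^{k-2}y$. For odd $k$, use $\ell^{k-2}y\le\ell^{k-1}+y^{k-1}$. ∎

### A.2 From the Landscape to the Trajectory

We analyze the chain that skips an update whenever $\|x_t\|^2>4(1+\lambda)d$. It agrees with the true chain for $T$ steps, except with probability at most $Te^{-cd}$.

**Lemma 2 (One step).** *Let $\Pi$ be an orthogonal projector of corank at most two, and let $e$ be a unit vector in its range. Suppose $P=\|\Pi w\|\ge1/2$. Put*

$$\hat w=\Pi w/P,\qquad\zeta=e^\top\hat w,\qquad V=-\langle\nabla\mathcal L_{\rm w2s}(w),\,e-\zeta\hat w\rangle/P.$$

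*The increment $I$ of $\zeta$ in one step of size $0<\eta\le\bar\delta/d$ satisfies*

$$\mathbb EI=\eta V-\frac{\eta^2dG\zeta}{2P^2}+O(\eta^2+\eta e^{-cd}),\qquad \mathbb Ee^{c|I|/\eta}\le2 .$$

*Consequently $\mathbb Ee^{\theta I}\le\exp(\theta\,\mathbb EI+C\theta^2\eta^2)$ for $0\le\theta\le cd$.*

*Proof.* If the update is not skipped, the new value of $\zeta$ is $(\zeta-A_1)(1-2A_2+A_3)^{-1/2}$, where

$$A_1=\frac{\eta\psi\,e^\top x}{P},\qquad A_2=\frac{\eta\psi\,\hat w^\top x}{P},\qquad A_3=\frac{\eta^2\psi^2\|\Pi x\|^2}{P^2}.$$

Let $Q=(w^\top x)^2+(\hat w^\top x)^2+(u^\top x)^2+(e^\top x)^2$, which has bounded sub-exponential norm. Since $\psi^2\le CQ$ and $\eta\|x\|^2\le C$, each $|A_i|$ is at most $C\eta Q$. Therefore $|I|\le C\eta Q$ and

$$I=-A_1+\zeta A_2-\zeta A_3/2+O(\eta^2Q^2).$$

Both statements follow from Taylor's theorem when $\eta Q$ is small, and from $|I|\le2$ otherwise.

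By Cauchy–Schwarz, removing the truncation changes the mean of the explicit terms by $O(\eta e^{-cd})$. Without truncation, $\mathbb E(-A_1+\zeta A_2)=\eta V$. The part of $x$ orthogonal to $v,u,w$ and $\ker\Pi$ is a standard Gaussian of dimension at least $d-5$, independent of $\psi$. Hence $\mathbb E\psi^2\|\Pi x\|^2=dG+O(1)$. The last claim follows from $e^z\le1+z+z^2e^{|z|}$. ∎

Let $\Pi_i$ project out $e_1,\dots,e_{i-1}$, and define the spherical coordinates $\zeta_i=e_i^\top w/\|\Pi_iw\|$ for $i\le3$. Then

$$\zeta_1=m,\qquad y=\beta\zeta_1+\nu\zeta_2\sqrt{1-m^2},\qquad |w^\top v_*|,\,|w^\top u|\le\textstyle\sum_i|\zeta_i|.$$

By (1), the corresponding drifts are

$$V_1=b(\beta-my)+\lambda D(1-m^2),\qquad V_2=\frac{b\nu(1-\zeta_2^2)}{\sqrt{1-m^2}},\qquad V_3=0. \tag{5}$$

The next lemma is a drift argument in the style of Hajek (1982). It is uniform over step sizes because normalization contracts each coordinate at a rate proportional to $\eta^2d$.

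**Lemma 3 (Barrier).** *Let Assumption 2 hold, and let $z_0$ be a small constant. Consider the box*

$$\mathcal B=\{w:\,-z_i^-\le\zeta_i\le z_i^+,\ i\le3\},\qquad 0<2\epsilon\le z_i^\pm\le z_0.$$

*Let $\vartheta\ge0$, and suppose that $\pm V_i\le\vartheta$ on each collar $\mathcal B\cap\{\pm\zeta_i\ge z_i^\pm-\epsilon\}$. Let $T\ge1$ satisfy $T\vartheta^2\le cd\epsilon^2$. Then the process of Theorem 1 leaves $\mathcal B$ by time $T$ with probability at most $CTe^{-cd\epsilon^2}$.*

*Proof.* We may assume that $d\epsilon^2$ is large and that $T\le e^{cd\epsilon^2}$, since otherwise the bound is trivial. On $\mathcal B$ we have $\|\Pi_iw\|\ge1/2$ and $G\ge G_0$.

Outside an event of the claimed probability, three things hold. No update is skipped. Every $|\zeta_i(w_0)|$ is less than $\epsilon$. By Lemma 2, no step from $\mathcal B$ changes a coordinate by more than $\epsilon/2$.

Fix a face, and write $\zeta=\pm\zeta_i$ and $z=z_i^\pm$. Put $\vartheta'=\vartheta+Ce^{-cd}$ and $\theta=c_1d\epsilon$, with $c_1$ small. On the collar $\zeta\ge\epsilon$, so Lemma 2 gives

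$$\begin{aligned}\theta^{-1}\log\mathbb Ee^{\theta I}&\le\eta\vartheta'-\eta^2\big(\tfrac12G_0d\epsilon-C-C\theta\big)\\&\le\eta\vartheta'-\tfrac14\eta^2G_0d\epsilon\;\le\;\frac{\vartheta'^2}{G_0d\epsilon}=:\mu .\end{aligned}$$

The hypotheses imply $T\mu\le\epsilon/4$.

Suppose the first exit is through this face. Let $t_0\ge1$ be the last time the process enters the collar before that exit. Then $\zeta(w_{t_0})\le z-\epsilon/2$.

For each fixed $t_0$, the process

$$\exp\big\{\theta\big(\zeta(w_t)-\zeta(w_{t_0})-\mu(t-t_0)\big)\big\},$$

stopped on leaving the collar, is a nonnegative supermartingale started at $1$. The exit requires it to reach $e^{\theta\epsilon/4}$, which has probability at most $e^{-\theta\epsilon/4}$. Sum over $t_0$ and the six faces. ∎

For the upper bounds we use the usual ODE limit (Ben Arous et al., 2022). Let $\bar w$ be the projection of $w$ onto $\mathrm{span}(e_1,e_2,e_3)$.

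**Lemma 4 (ODE limit).** *Fix $\alpha$ and $\eta_t=\delta/d$. Then $\max_{t\le N}\|\bar w_t-\bar w(\delta t/d)\|\to0$ in probability, where $\bar w(0)=\bar w_0$ and*

$$\dot{\bar w}=bu+\lambda Dv-\big(by+\lambda Dm+\delta G/2\big)\bar w. \tag{6}$$

*For random initialization one may take $\bar w(0)=0$.*

*Proof.* The field is Lipschitz on the closed unit ball and does not point outward on its boundary. By Lemma 2 with $\Pi=I_d$, the conditional mean increment of $\bar w_t$ is $\delta/d$ times this field, up to $O(d^{-2})$. The martingale part has total variance $O(N/d^2)\to0$. Doob's inequality and Grönwall's inequality finish the proof. ∎

Along (6), the chain rule gives

$$\dot m=V_1-\frac{\delta Gm}{2},\qquad \dot\zeta_2=V_2-\frac{\delta G\zeta_2}{2(1-m^2)},\qquad \dot y=b(1-y^2)+\lambda D(\beta-my)-\frac{\delta Gy}{2}. \tag{7}$$

### A.3 Proof of Theorem 1

By (2), we have $a\ge a_0/2$ on all the boxes used below.

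**Part (a).** Take every $z_i^\pm$ equal to $z=\ell+C_1\sqrt{(\log d)/d}$, and take $\epsilon=z/2$. Lemma 1(i) gives $|b|\le Cz^{k-1}$ on the box. In (5), the only term without a factor $b$ is $-\lambda am(1-m^2)$, and it points inward.

So Lemma 3 applies with $\vartheta=Cz^{k-1}$ and $T=cdz^{-2(k-2)}\le d^{k-1}$. For large $C_1$, the failure probability is at most $1/d$.

**Part (b).** Use the coordinates $\xi_1=\beta\zeta_1/\ell$ and $\xi_2=\nu\zeta_2/\ell$. On any fixed rectangle in these coordinates, $y/\ell=\xi_1+\xi_2+O(\lambda)$. Lemma 1(ii) and (5) give

$$\frac{V_1}{\beta b_0\ell^{k-1}}=B(\xi_1+\xi_2)-\Lambda\xi_1+O(\lambda),\qquad \frac{V_2}{\nu b_0\ell^{k-1}}=B(\xi_1+\xi_2)+O(\lambda),$$

where

$$\Lambda=\frac{\lambda a(1-m^2)}{\beta^2b_0\ell^{k-2}}\ge\Lambda_0\lambda^{3-k},\qquad\Lambda_0=\frac{a_0}{4b_0}.$$

We exhibit a rectangle around the origin, depending only on $F$, on whose boundary the field $(B-\Lambda\xi_1,\,B)$ points strictly inward.

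*Case $k\ge4$.* Choose $\xi_-<0<\xi_+$ with $B(\xi_-)>0>B(\xi_+)$. Choose $\iota>0$ so that these signs persist within distance $\iota$ of $\xi_\pm$. Take the rectangle $[-\iota,\iota]\times[\xi_-,\xi_+]$. The field points inward on the $\xi_2$-faces by construction. It points inward on the $\xi_1$-faces because $\Lambda\ge\Lambda_0/\lambda$ is large.

*Case $k=3$.* Here $B(\xi)=\xi^2-r_0^2$ with $r_0=1/\sqrt2$. Let $\iota=\min(1/4,\Lambda_0/16)$ and take

$$[-r_0-\tfrac14+\iota,\ \tfrac14]\times[-r_0-\tfrac14-\iota,\ \tfrac14].$$

| Face | Range of $\xi_1+\xi_2$ | Field |
|---|---|---|
| upper $\xi_2$ | $[-r_0+\iota,\,1/2]$ | $B<0$ |
| lower $\xi_2$ | at most $-r_0-\iota$ | $B>0$ |
| upper $\xi_1$ | $[-r_0-\iota,\,1/2]$ | $B-\Lambda\xi_1\le2\iota-\Lambda_0/4<0$ |
| lower $\xi_1$ | at most $-r_0+\iota$ | $B-\Lambda\xi_1\ge-2\iota+\Lambda_0/2>0$ |

In both cases, increasing $\Lambda$ only strengthens the inequalities. By continuity they hold with a constant margin on collars of constant width. For small $\lambda_0$, this margin absorbs the $O(\lambda)$ errors.

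Add the constraint $|\zeta_3|\le\ell$. Lemma 3 then applies with $\vartheta=0$, $\epsilon=c\ell$ and $z_i^\pm\le C\ell$. Taking $T=e^{c'd\ell^2}$ with $c'$ small proves (b).

**Risk.** In both parts, (2) gives

$$\mathcal L(w_t)-\mathcal L(u)=J(\gamma)-J(w_t^\top v_*)+O(\lambda).$$

Since $J(\gamma)\ge H_k^2\kappa^k/k!$, this is positive for small $\lambda_0$ and large $d$. ∎

### A.4 Proof of Theorem 2

By Lemma 4, it suffices to analyze (6).

**Contraction.** For $y\ge y_0$, (2) gives $b\ge b_0y_0^{k-1}-C\lambda\ge c$. Both $|D|$ and $|\beta-my|$ are at most $C\|w-u\|$. For small $\lambda$ and $\delta$, (7) therefore gives

$$\dot y\ge(c-C\lambda-C\delta)(1-y)\ge c'(1-y)\qquad\text{when }y\ge y_0. \tag{8}$$

Since $y_0\le\kappa/2$, this proves (b).

**Escape.** Now let $\Delta>0$ and $\bar w(0)=0$, and let $\tau_0$ be the first time at which $y=y_0$. Write $n=e_2^\top\bar w$, so that $y=\beta m+\nu n$.

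On the region $\{m,n\ge0,\ y\le y_0\}$, Lemma 1(iii) gives $b>0$. On its side $m=0$ we have $\dot m=(1+\lambda)\beta b>0$. On its side $n=0$ we have $\dot n=\nu b>0$. So the solution remains in this region until $\tau_0$.

If $y_0$ is small enough, then $m,\zeta_2\le1/2$ and $y\ge c\zeta_2$ in this region. For $\delta\le c\ell^{k-2}$, equations (5) and (7) and Lemma 1(iii) give

$$\dot\zeta_2\ge cb-C\delta\zeta_2\ge c'\big(\ell^{K-1}+\ell^{k-2}\zeta_2+\zeta_2^{k-1}\big).$$

Substituting $\zeta_2=\ell z$, we obtain

$$\tau_0\le C\ell^{2-k}\int_0^\infty\frac{dz}{\ell^{K-k}+z+z^{k-1}}\le C\ell^{2-k}\big(1+(K-k)\log(1/\ell)\big)\le CL\,\ell^{2-k}.$$

By (8), a further time $C\log(1/\varepsilon)$ gives $\|w-u\|\le\varepsilon/2$, and this bound persists. This proves (a). ∎

### A.5 Proof of Theorem 3

**Step 1: the limiting supervisor $u=v$.** In this case $y=m$, and $a,b$ are functions of $m$ alone. By (5),

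$$V_1=(1-m^2)W(m),\qquad W(m)=(1+\lambda)b(m)-\lambda a(m)m .$$

We have $|s-1|\le\lambda(\rho^2+m^2)$, $|s'-1|\le\lambda$ and $|p|\le C|m|$. Since $h_1(1)=h_2(1)=0$, equation (4) with $n=2$ gives

$$|b(m)|\le C(\lambda^2\rho^2+m^2).$$

By (2), $a(m)\ge c$ when $\rho$ and $|m|$ are small.

Let $m_0=C_1\lambda\rho^2$. At $m=\pm m_0$,

$$(1+\lambda)|b|\le C\lambda^2\rho^2(1+C_1^2\rho^2),\qquad \lambda am_0\ge cC_1\lambda^2\rho^2 .$$

Choose $C_1$ large and then $\rho_0$ small. Then $m_0\le\rho/4$, $a>0$ on $[-m_0,m_0]$, and

$$W(m_0)<0<W(-m_0).$$

By (4),

$$b(0)=\sigma^{-2}\,h_1(\sigma^{-2})\,h_1\big((1+\lambda)\sigma^{-2}\big).$$

The function $h_1$ is analytic, and it is not identically zero because $H_K\ne0$. Both of its arguments are injective functions of $\rho$ with values in $[(1+\lambda)^{-1},1+\lambda]$. So $b(0)\neq0$ for all but finitely many $\rho$. Fix such a $\rho$, and let $\varsigma$ be the sign of $b(0)$.

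We claim that there is an interval $\mathcal I=[m_-,m_+]\subseteq[-m_0,m_0]$ containing $0$ such that

$$W(m_-)>0>W(m_+),\qquad \varsigma b>0\ \text{ on }\mathcal I. \tag{9}$$

Suppose $\varsigma=1$, and take $m_-=0$. If $b>0$ on $[0,m_0]$, take $m_+=m_0$. Otherwise let $m_1>0$ be the first zero of $b$. Then $W(m_1)=-\lambda a(m_1)m_1<0$, and we take $m_+$ slightly below $m_1$. The case $\varsigma=-1$ is symmetric.

**Step 2: the randomly initialized student.** Take $u$ as in the theorem, so that $e_2=\varsigma e$. As $\nu\to0$, the functions $b$ and $V_1$ converge uniformly to those of Step 1.

Fix $\nu\le\rho/8$ so small that, by (9), $\varsigma b\ge b_1>0$ on the slab $\{m\in\mathcal I\}$ and $V_1$ points strictly inward on its two faces. The bound on $\nu$ also gives $\rho/2\le\gamma\le2\rho$ and $\|u-v\|\le\rho/4$.

For small $\delta$, the slab is invariant under (6). Let $\zeta=\varsigma\zeta_2=e^\top w/\sqrt{1-m^2}$. By (5) and (7),

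$$\dot\zeta\ge b_1\nu(1-\zeta^2)-C\delta,\qquad\zeta(0)=0 .$$

For small $\delta$, the right side is bounded below by a positive constant on $[0,1-\rho^2/16]$. Hence $\zeta\ge1-\rho^2/16$ at all sufficiently large times. At those times,

$$\|w-e\|^2=2-2\zeta\sqrt{1-m^2}\le2(1-\zeta)+2m^2\le\rho^2/4 .$$

Since $\|e-v_*\|\le\sqrt2\rho$ and $\sqrt2+\frac12<2$, Lemma 4 proves (1).

**Step 3: the pre-trained student.** The Hessian of $\mathcal L_{\rm w2s}$ at $u$ is $\sigma^{-2}\mathbb E[F'(Y)^2xx^\top]$. Conditioning on $Y$ and using $\Sigma\succeq I_d$, as Yao et al. do at $v_*$, shows that its least eigenvalue is at least

$$\sigma^{-2}\min\big\{\mathbb EF'(Y)^2,\ \mathbb E[F'(Y)^2Y^2]/s'\big\}\ge c.$$

The gradient vanishes at $u$. The Hessian is Lipschitz on the unit ball, because $F',F'',F'''$ are bounded. Therefore

$$\begin{aligned}\dot y&=\langle\nabla\mathcal L_{\rm w2s}(w),w-u\rangle-(1-y)\langle\nabla\mathcal L_{\rm w2s}(w),w\rangle-\delta Gy/2\\&\ge\big(c-C\|w-u\|-C\delta\big)\|w-u\|^2 .\end{aligned}$$

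For small $\rho_0$ and $\delta$, the cap $\{\|w-u\|\le\rho/2\}$ is thus invariant.

For $\alpha\ge1$, the empirical covariance is within $C/\sqrt\alpha$ of $\Sigma$ in operator norm, with probability tending to one. By the Davis–Kahan theorem, its top eigenvector is then within $C/(\lambda\sqrt\alpha)$ of $\pm v$ (Vershynin, 2018, Chapter 4). Choose $\alpha_0$ so that this distance is at most $\rho/4$.

The orientation $w_0^\top v_*\ge0$ selects $+v$, so $w_0$ lies in the cap. Lemma 4 gives $\|w_t-u\|\le\rho$ for all $t\le N$. Hence $|w_t^\top v_*|\le\gamma+\rho\le3\rho$, which is (2).

**Step 4: the ceiling model and the risks.** With true labels, $s'=1$. At $\bar w=0$, equation (4) then gives $b=0$, and so $D=0$. The origin is a fixed point of (6), and Lemma 4 proves (3).

Since $F$ is Lipschitz, $\mathcal L(w)\le C\|w-v_*\|^2$. If instead $|w^\top v_*|\le3\rho$, then $|w^\top\Sigma v_*|\le C\rho$. The covariance of $f(w^\top x)$ and $f(v_*^\top x)$ is then $O(\rho)$, so $\mathcal L(w)\ge\frac12\operatorname{Var}F(Z)-O(\rho)$. ∎

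### A.6 Proof of Theorem 4

Here $\Delta>0$. We first follow (6) from the origin with $\delta=0$, using the facts established in Appendix A.4. The plan is to show that the student approaches $u$ from the side on which $v_*$ lies.

Put

$$e'=(v-\beta u)/\nu,\qquad\omega=\bar w^\top e',\qquad r=(1-y^2-\omega^2)^{1/2},\qquad U=\omega/r.$$

The vector $e'$ is a unit vector orthogonal to $u$, and $m=\beta y+\nu\omega$. From (6),

$$\dot r=-(by+\lambda Dm)r,\qquad\dot\omega=\lambda\nu D-(by+\lambda Dm)\omega.$$

Hence $r>0$ at all times, and

$$\dot U=\lambda\nu D/r,\qquad U(0)=0. \tag{10}$$

**Before $\tau_0$.** By (2), we may take $y_0$ and $\lambda_0$ so small that $a\le a_0/2<0$ during this stage. Since $b>0$ and $m\ge0$, we have $D\ge|a|m\ge0$. By (10), $\omega\ge0$. Hence $m\ge\beta y$ and $\dot U\ge c\lambda y$.

On the other hand, (7), Lemma 1(i) and $m\le y/\beta$ give

$$\dot y\le C(b+\lambda y)\le C(y+\lambda)^2.$$

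Combining the two bounds,

$$U(\tau_0)\ge c\lambda\int_0^{y_0}\frac{y\,dy}{(y+\lambda)^2}\ge c\lambda\big(\log(y_0/\lambda)-1\big). \tag{11}$$

**After $\tau_0$.** By (8), $r^2\le2(1-y)\le2e^{-c(\tau-\tau_0)}$. The function $D$ is Lipschitz in $(m,y)$ and vanishes at $u$, and $1-y\le\omega^2+r^2$. So $|D|\le C(|\omega|+r^2)$, and (10) gives

$$|\dot U|\le C\lambda(|U|+r).$$

As long as $U\ge0$, it follows for small $\lambda_0$ that

$$e^{C\lambda(\tau-\tau_0)}U(\tau)\ge U(\tau_0)-C\lambda\int_{\tau_0}^\infty e^{C\lambda(t-\tau_0)}r(t)\,dt\ge U(\tau_0)-C'\lambda .$$

By (11), the right side is at least $\lambda$ when $\lambda_0$ is small. So $U(\tau)\ge\lambda e^{-C\lambda(\tau-\tau_0)}$ for all $\tau\ge\tau_0$. Since $r$ decays at a faster rate, $\omega/r^2=U/r\to\infty$. As $\tau\to\infty$, we therefore have

$$\omega>0,\qquad\omega\to0,\qquad1-y=o(\omega).$$

**The risk.** The risk depends on the unit vector $w$ only through $\bar w$, and $\nabla\mathcal L(u)$ lies in $\mathrm{span}(e_1,e_2,e_3)$. The Hessian of $\mathcal L$ is bounded on the unit ball. Taylor's theorem gives

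$$\mathcal L(w)-\mathcal L(u)=\omega\,\langle\nabla\mathcal L(u),e'\rangle+O(1-y).$$

Apply (1) and (2) with $(u,v_*)$ in place of $(w,u)$. Since $\rho-\beta\gamma\ge\beta(1-\gamma)\ge\kappa^2$,

$$-\langle\nabla\mathcal L(u),e'\rangle=J'(\gamma)\,\frac{\rho-\beta\gamma}{\nu}+O(\lambda)\ge b_0\kappa^{k+1}-C\lambda>0 .$$

So at some finite time $\tau$, the risk equals $\mathcal L(u)-3\varepsilon$ with $\varepsilon>0$. The solution of (6) is continuous in $\delta$. For all small $\delta$, the risk at time $\tau$ is therefore at most $\mathcal L(u)-2\varepsilon$. Lemma 4 with $\alpha=\tau/\delta$ proves the first claim.

**The original assumptions.** Take $v=v_*$ and $\gamma=1-\kappa$. Our Assumption 1 gives the conditions on the link in Assumption 3.1 of Yao et al. The supervisor's gradient bias satisfies

$$\|\nabla\mathcal L_{\rm w2s}(w)-\nabla\mathcal L(w)\|\le(1+\lambda)\|F'\|_\infty^2\sqrt{2\kappa}.$$

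For $\lambda\le1$, their curvature constant and the radius of their effective region are bounded below in terms of $F$ alone. So the accuracy condition in their Assumption 3.4 holds once $\kappa$ is small.

Now fix $\lambda\le\lambda_0(F,\kappa)$. Since $\rho=1$, the other three conditions ask only that $\delta$ be small and $\alpha$ be large. Both hold for $\alpha=\tau/\delta$ and small $\delta$. ∎
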